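# A Regularised Interior-Point Algorithm for Smooth Inequality Constrained Optimization: Convergence without LICQ and a Sharp Rate below $\epsilon^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei, Guo and Zhu gave a global convergence theorem for a cubic regularisation interior-point method. It identifies KKT points under the linear independence constraint qualification (LICQ) and provides no rate. Later second-order methods reach the order $\epsilon^{-3/2}$. We study a variant whose inner loops terminate without any constraint qualification, and whose feasible limit points are KKT points under a local error bound. Suppose that the iterates are bounded in $\mathbf R^n$ and that the data have locally Lipschitz derivatives of order $s\ge3$. Using only first and second derivatives, the method finds an $\epsilon$-approximate Fritz John point or a certificate of local infeasibility in
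$$O\big(\epsilon^{-1/2-\min\{1,\,(n-1)/s\}}\big)$$
evaluations. For $C^\infty$ problems this is $O(\epsilon^{-1/2-\eta})$ for every $\eta>0$. No convexity, analyticity or Łojasiewicz inequality is assumed. Worst-case examples show that the exponent is exact for the method, for all $n$ and $s$. The results hold for Taylor models of any degree.

**Keywords:** Nonlinear constrained optimization, Interior-point method, Adaptive regularisation, Global convergence, Evaluation complexity

## 1 Introduction

Smooth inequality constraints occur in most application areas of nonlinear optimization. We consider the problem
$$\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ g(x)\le0,\tag{1}$$
where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are smooth and possibly nonconvex.

Interior-point methods replace (1) by a sequence of barrier problems. Building on Byrd, Gilbert and Nocedal [2], Pei, Guo and Zhu [1] treat these problems by adaptive cubic regularisation (ARC) in their algorithm ARCBIP. Their main result [1, Theorem 3] is an alternative. Either an inner loop never ends, and the iterates approach stationarity of the infeasibility or a failure of LICQ, or all inner loops end, and the limit points that satisfy LICQ are KKT points. They leave evaluation complexity open.

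Stronger results are available for other methods. Andreani et al. [3] replace LICQ by an error bound for an augmented Lagrangian method. Hinder and Ye [4] find approximate Fritz John points with $O(\epsilon^{-7/4})$ trust-region steps on the log barrier. Pei et al. [5] obtain $O(\epsilon^{-3/2})$ iterations for an interior-point method under a uniform rank condition. Li and Milz [6] obtain $O(\epsilon^{-2})$ for Fritz John points from an infeasible start.

The exponent $3/2$ comes from unconstrained ARC [7, 8]. With Taylor models of degree $p$ it becomes $(p+1)/p$ [9]. Constrained versions appear in [10–13]. In particular, Nabou and Necoara [12] reach $(p+1)/p$ from a feasible start under the Mangasarian–Fromovitz condition. The standard matching lower bounds let the region visited, or the dimension, grow as $\epsilon\to0$ [14, 15]. For a fixed unconstrained problem, $O(\epsilon^{-3/2})$ has been refined to $o(\epsilon^{-3/2})$ [16]. Smaller exponents follow from a Łojasiewicz inequality [17], which smooth functions need not satisfy.

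In this paper we show that smoothness alone lowers the exponent when the iterates are bounded. We analyse an algorithm, ARTIP, which uses Adaptively Regularised Taylor models of degree $p$ in an Interior-Point framework. Cubic regularisation is the case $p=2$. If the derivatives of order $s$ are locally Lipschitz, its complexity exponent is
$$\alpha:=\frac1p+\min\Big\{1,\frac{n-1}{s}\Big\}.\tag{2}$$
The algorithm does not need to know $s$. Theorem 3 proves this rate without a constraint qualification. It also excludes non-terminating inner loops and replaces LICQ by an error bound. Theorem 4 shows that $\alpha$ cannot be lowered. To our knowledge, (2) is new even for unconstrained ARC.

The analysis draws on several earlier ideas. The penalty–barrier function goes back to [18], and slacks are eliminated as in [19]. Regularised Taylor models of the constraints are used in [12]. The error-bound argument is adapted from [3]. The counting argument combines Yomdin's proof of the quantitative Sard theorem [20] with Kurdyka's curve of least gradient [21]. The main task is to make this count uniform in the barrier parameter and in the size of the multipliers. The worst-case examples are quantitative relatives of Whitney's example [22].

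ARTIP differs from ARCBIP in its subproblem and merit function. It uses exact derivatives, and we assume bounded iterates. The constants depend on $n$, $m$ and $s$, and only evaluations are counted. The lower bound concerns regularisation methods. It does not cover methods that search the whole domain in fixed dimension, such as those for boxes in [23].

Section 2 develops the algorithm and Section 3 proves convergence and the rate. Section 4 gives the worst-case examples, and Section 5 concludes. The lemmas are proved in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm, $y^{(i)}$ for the $i$-th component of $y$, and $y^+$ for its positive part. The vector $e$ consists of ones, $Y=\operatorname{diag}(y)$, and $A(x)=(\nabla g^{(1)}(x),\dots,\nabla g^{(m)}(x))$.

## 2 ARTIP for Nonlinear Inequality Constrained Optimization

For $0<\mu\le1$, the barrier problem associated with (1) is
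$$\underset{x,\ y>0}{\text{minimize}}\ \ f(x)-\mu\sum_{i=1}^m\ln y^{(i)}\qquad\text{subject to}\ \ g(x)+y=0.\tag{3}$$
As in [1], the KKT error at $x$ with $y,\lambda>0$ is
$$E(x,y,\lambda):=\max\{\|\nabla f(x)+A(x)\lambda\|,\ \|Y\lambda\|,\ \|g(x)+y\|\}.$$
We fix an integer $p\ge1$.

### 2.1 Solving Barrier Problems

#### 2.1.1 Merit Function

We penalise the equality constraint of (3) with the power $p+1$ and minimise over the slacks. For $w\in\mathbf R^m$, let
$$\psi_\mu(w):=\min_{y>0}\Big\{-\mu\sum_{i=1}^m\ln y^{(i)}+\frac{\|w+y\|^{p+1}}{(p+1)\mu^p}\Big\}.\tag{4}$$
Let $y(w)$ be the minimiser, and put $v(w):=w+y(w)$ and $\lambda(w):=\mu Y(w)^{-1}e$. Lemma 1 shows that these are well defined and that $\nabla\psi_\mu(w)=\lambda(w)$.

With $G:=(f,g)$, the merit function is
$$\phi_\mu(x):=\Phi_\mu(G(x)),\qquad \Phi_\mu(z):=z^{(0)}+\psi_\mu(z^{(1)},\dots,z^{(m)}).$$

#### 2.1.2 Computation of the Trial Step

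Let $T_k=(T_k^f,T_k^g)$ be the Taylor polynomial of degree $p$ of $d\mapsto G(x_k+d)$. Given $\sigma_k>0$, define
$$R_k(d):=\frac{\sigma_k}{p+1}\|d\|^{p+1},\qquad M_k(d):=\Phi_\mu\big(T_k(d)+R_k(d)e\big)+\frac{R_k(d)^{p+1}}{\mu^p}.$$
For a trial step $d_k$, write $R_k:=R_k(d_k)$ and $z_k:=T_k(d_k)+R_ke$. Let $w_k$ consist of the last $m$ components of $z_k$, and put
$$y_k:=y(w_k),\quad v_k:=v(w_k),\quad\lambda_k:=\lambda(w_k),\quad\Lambda_k:=1+e^T\lambda_k+(p+1)(R_k/\mu)^p.$$
The chain rule gives
$$\nabla M_k(d_k)=\nabla T_k^f(d_k)+\nabla T_k^g(d_k)\lambda_k+\Lambda_k\sigma_k\|d_k\|^{p-1}d_k.\tag{5}$$
The effective regularisation therefore grows with the multipliers. We impose two conditions on $d_k$.

**(a) Decrease Condition.**
$$M_k(d_k)\le M_k(0)=\phi_\mu(x_k).\tag{6}$$

**(b) Stationarity Condition.**
$$\|\nabla M_k(d_k)\|\le\tfrac12\Lambda_k\sigma_k\|d_k\|^p.\tag{7}$$

By Lemma 1, $M_k$ is $C^1$ and coercive. If $\nabla M_k(0)=0$, then $d_k=0$ is admissible. Otherwise, any descent method that drives $\nabla M_k$ to zero meets (6)–(7) after finitely many steps, because its iterates stay away from $0$ after the first decrease. This needs no global minimisation and no evaluation of $f$ or $g$.

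The actual and predicted reductions are
$$\mathrm{ared}_k:=\phi_\mu(x_k)-\phi_\mu(x_k+d_k),\qquad \mathrm{pred}_k:=\phi_\mu(x_k)-\Phi_\mu(z_k-\tfrac12R_ke).$$

### 2.2 Description of the Algorithm

An inner loop ends when a short step is accepted. The parameter $\theta$ sets the meaning of "short". The default is $\theta=1$. The value $\theta=2$ is used to control the unscaled error $E$ without a constraint qualification.

> **Algorithm 1 (ARTIP).**
>
> **Input:** any $x_0\in\mathbf R^n$, $\sigma_0\ge\sigma_{\min}>0$ and $\theta\in\{1,2\}$. Set $k=0$.
>
> For $j=0,1,2,\dots$, set $\mu=\mu_j:=2^{-j}$ and run the following inner loop.
>
> **Step 1.** Compute $d_k$ satisfying (6) and (7).
>
> **Step 2.** If $\mathrm{ared}_k\ge\mathrm{pred}_k$, call $k$ *successful* and set $x_{k+1}=x_k+d_k$, $\sigma_{k+1}=\max\{\sigma_{\min},\sigma_k/2\}$. Otherwise set $x_{k+1}=x_k$, $\sigma_{k+1}=2\sigma_k$.
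>
> **Step 3.** If $k$ is successful and $\|d_k\|^{p+1}\le\mu^\theta$, record $(\hat x_j,\hat y_j,\hat v_j,\hat\lambda_j):=(x_{k+1},y_k,v_k,\lambda_k)$, increase $k$ by one and leave the inner loop. Otherwise increase $k$ by one and return to Step 1.

Each iteration needs at most one evaluation of $G$ and its derivatives up to order $p$. A successful iteration is called *long* if $\|d_k\|^{p+1}>\mu^\theta$. We write
$$\epsilon_j:=\mu_j^{p/(p+1)}.$$

## 3 Global Convergence of ARTIP

We make two assumptions.

**(AS1)** For some integer $s\ge p$, the functions $f$ and $g$ are $s$ times differentiable on $\mathbf R^n$, and their derivatives of order $s$ are locally Lipschitz.

**(AS2)** The iterates $x_k$ lie in a compact cube $\mathcal X$.

If the constraints include lower and upper bounds on the variables, (AS2) follows from the boundedness of $\{g(x_k)\}$ assumed in [1].

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n,m,p,s,\sigma_0,\sigma_{\min}$, $\mathcal X$, and bounds for $G$, its derivatives and their Lipschitz constants on bounded sets. They never depend on $j$ or $k$.

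Subsection 3.1 collects preliminary estimates. Subsection 3.2 treats feasibility and Subsection 3.3 counts the inner iterations. The main result is Theorem 3.

### 3.1 Preliminary Results

The first lemma describes the function (4).

**Lemma 1.** *Let $0<\mu\le1$. The minimiser in (4) exists and is unique. The vectors $v=v(w)$ and $\lambda=\lambda(w)$ satisfy*
$$\lambda=\mu^{-p}\|v\|^{p-1}v>0,\qquad\|\lambda\|=(\|v\|/\mu)^p,\qquad w^+\le v\le w^++\mu e.\tag{8}$$
*The function $\psi_\mu$ is convex and $C^1$, with $\nabla\psi_\mu=\lambda$ and $\psi_\mu(w)\ge-m-\sqrt m\,\|w\|$. For $w$ in a bounded set,*
$$\Big|\psi_\mu(w)-\frac{\|v\|^{p+1}}{(p+1)\mu^p}\Big|\le C.\tag{9}$$

The proof is in Appendix A.1. In particular, $\Phi_\mu$ is convex and increasing in each argument. Every successful iteration therefore satisfies
$$\phi_\mu(x_{k+1})\le\Phi_\mu(z_k-\tfrac12R_ke)\le\Phi_\mu(z_k)\le M_k(d_k)\le\phi_\mu(x_k).\tag{10}$$

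The regularisation parameter stays bounded as $\mu\to0$.

**Lemma 2.** *Suppose that (AS1)–(AS2) hold. There are constants $D$ and $\sigma_{\max}$ such that, for all $k$,*
$$\|d_k\|\le D,\qquad\sigma_k\le\sigma_{\max},\qquad\|z_k\|\le C,\qquad\Lambda_k\le C\mu^{-p}.$$
*At any time, the number of unsuccessful iterations exceeds the number of successful ones by at most $C$.*

The proof is in Appendix A.2. The next lemma shows that the same factor $\Lambda_k$ multiplies both the stationarity error and the decrease. This is why the count needs no constraint qualification.

**Lemma 3.** *Suppose that (AS1)–(AS2) hold. For all $k$,*
$$\|z_k-G(x_k+d_k)\|\le C\|d_k\|^{p+1},\tag{11}$$
$$\|\nabla f(x_k+d_k)+A(x_k+d_k)\lambda_k\|\le C\Lambda_k\|d_k\|^p,\tag{12}$$
$$\Phi_\mu(z_k)-\Phi_\mu(z_k-\tfrac12R_ke)+R_k^{p+1}/\mu^p\ge c\Lambda_kR_k.\tag{13}$$

The proof is in Appendix A.3. Adding up the decreases gives a bound of the classical order.

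**Lemma 4.** *Suppose that (AS1)–(AS2) hold. Inner loop $j$ contains at most $C\mu_j^{-\theta}$ long iterations. In particular, it terminates.*

The proof is in Appendix A.4.

The improvement on this bound rests on a counting lemma. We call a set or map *definable* if it is described by a first-order formula over the reals built from polynomials, $\exp$ and $\ln$. A family of functions with finitely many real parameters is definable if it is definable jointly in the variables and the parameters.

**Lemma 5.** *For each definable family of $C^1$ functions on $\mathbf R^N$ there is a constant $K_0$ with the following property. Let $P$ belong to the family, and let $a,b>0$ and $\bar\Lambda\ge1$. Suppose that $\zeta_1,\dots,\zeta_K\in[-1,1]^N$ and $\Lambda_1,\dots,\Lambda_K\in[1,\bar\Lambda]$ satisfy*
$$\|\nabla P(\zeta_k)\|\le a\Lambda_k\ \text{ for all }k,\qquad P(\zeta_l)\le P(\zeta_k)-b\Lambda_k\ \text{ for }k<l.$$
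*Then $K\le K_0(1+a/b+\ln\bar\Lambda)$.*

The proof is in Appendix A.5.

### 3.2 Feasibility of ARTIP

Write $\hat g_j:=g(\hat x_j)$ and $\hat A_j:=A(\hat x_j)$. The last iteration $k$ of inner loop $j$ has $\|d_k\|^p\le\epsilon_j^\theta$ and $R_k\le C\mu_j$. Hence $\Lambda_k\le C(1+\|\lambda_k\|)$. From (8), (11) and (12) we obtain
$$\|\nabla f(\hat x_j)+\hat A_j\hat\lambda_j\|\le C\epsilon_j^\theta(1+\|\hat\lambda_j\|),\qquad\hat Y_j\hat\lambda_j=\mu_je,\tag{14}$$
$$\|\hat v_j-\hat g_j^+\|+\|\hat v_j-\hat g_j-\hat y_j\|\le C\mu_j.\tag{15}$$
Since $\hat\lambda_j$ is a positive multiple of $\hat v_j$, (14) implies
$$\frac{\|\hat A_j\hat v_j\|}{\|\hat v_j\|}\le C\Big(\epsilon_j+\frac1{\|\hat\lambda_j\|}\Big).\tag{16}$$
Moreover $(\epsilon_j/\mu_j)^p=1/\epsilon_j$, so (8) gives
$$\|\hat v_j\|>\epsilon_j\iff\|\hat\lambda_j\|>1/\epsilon_j.\tag{17}$$

**Theorem 1.** *Suppose that (AS1)–(AS2) hold. Then $\|\hat g_j^+\|$ converges, and $\|\hat A_j\hat g_j^+\|\le C\epsilon_j$.*

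*Proof.* By (8) and (9), for all $x\in\mathcal X$,
$$\big|(p+1)\mu^p\phi_\mu(x)-\|g(x)^+\|^{p+1}\big|\le C\mu.$$
By (10), $\phi_{\mu_j}(\hat x_j)\le\phi_{\mu_j}(\hat x_{j-1})$. Hence
$$\|\hat g_j^+\|^{p+1}\le\|\hat g_{j-1}^+\|^{p+1}+C\mu_j.$$
Since $\sum_j\mu_j<\infty$, the sequence converges.

If $\|\hat v_j\|\le\epsilon_j$, then $\|\hat A_j\hat v_j\|\le C\epsilon_j$ because $A$ is bounded on $\mathcal X$. Otherwise the same bound follows from (16), (17) and $\|\hat v_j\|\le C$. Now apply (15). ∎

### 3.3 Global Analysis of the Barrier Problem in ARTIP

Lemma 4 allows short steps to occur at every value of the merit function. However, a short step ends at a nearly critical point, and smooth data have few nearly critical values. We exploit this by replacing $G$ with a polynomial on small cubes.

The replacement needs care, because a small change in $g$ can change $\lambda(g)$ greatly when $\mu$ is small. We therefore keep the approximation error as an additional variable. The multipliers then stay exactly the same.

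**Theorem 2.** *Suppose that (AS1)–(AS2) hold. Inner loop $j$ contains at most $C\epsilon_j^{-\theta\alpha}$ long iterations. If $n\le s=p$, the bound has an additional factor $\ln(2/\epsilon_j)$.*

*Proof.* If $n>s$, then $\alpha=(p+1)/p$ and the claim is Lemma 4. So let $n\le s$, and write $\mu=\mu_j$.

*Grouping the iterations.* For $h\in\{1,\frac12,\frac14,\dots\}$, consider the long iterations with
$$Dh/2<\|d_k\|\le Dh.\tag{18}$$
They exist only if $h\ge h_*:=\mu^{\theta/(p+1)}/D$. Put $r:=h^{p/s}$. Then
$$h\le r\le1,\qquad r^s=h^p,\qquad h^{p+1}\le r^{s+1}.$$
Divide $\mathcal X$ into at most $Cr^{-n}$ cubes of side at most $r$. Fix one cube $Q$, with centre $x_Q$. Let $\mathcal K$ be the set of long iterations of this inner loop that satisfy (18) and $x_{k+1}\in Q$.

*Polynomial approximation.* Let $\pi=(\pi^f,\pi^g)$ be the Taylor polynomial of degree $s$ of $G$ at $x_Q$. On $Q$,
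$$\|G-\pi\|\le Cr^{s+1},\qquad\|\nabla G-\nabla\pi\|\le Cr^s.\tag{19}$$
By (11) and (19), there is a constant $C_1$ such that for each $k\in\mathcal K$ we can write
$$x_{k+1}=x_Q+r\xi_k,\qquad z_k=\pi(x_{k+1})+C_1r^{s+1}u_k,$$
with $\zeta_k:=(\xi_k,u_k)\in[-1,1]^{n+m+1}$. Define
$$P(\xi,u):=\Phi_\mu\big(\pi(x_Q+r\xi)+C_1r^{s+1}u\big).$$
Then $P(\zeta_k)=\Phi_\mu(z_k)$.

The function $P$ is the composition of $\Phi_\mu$ with a polynomial map of degree at most $s$. By (4), all such compositions form one definable family of $C^1$ functions, parametrised by $\mu$ and the coefficients. Its constant $K_0$ in Lemma 5 depends only on $n,m,p,s$.

*The gradients are small.* We have $\nabla\Phi_\mu(z_k)=(1,\lambda_k)$, and this vector has norm at most $\Lambda_k$. Thus $\|\nabla_uP(\zeta_k)\|\le C_1r^{s+1}\Lambda_k$. By (12) and (19),
$$\|\nabla_\xi P(\zeta_k)\|=r\,\|\nabla\pi^f(x_{k+1})+\nabla\pi^g(x_{k+1})\lambda_k\|\le Cr(h^p+r^s)\Lambda_k.$$
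Therefore
$$\|\nabla P(\zeta_k)\|\le Crh^p\Lambda_k.\tag{20}$$

*The values are separated.* Let $k<l$ belong to $\mathcal K$. By (10),
$$\Phi_\mu(z_l)+R_l^{p+1}/\mu^p=M_l(d_l)\le\phi_\mu(x_l)\le\phi_\mu(x_{k+1})\le\Phi_\mu(z_k-\tfrac12R_ke).$$
By (18) and Lemma 2, $R_l\ge cR_k$ and $R_k\ge ch^{p+1}$. Also $\Phi_\mu(z_k)\ge\Phi_\mu(z_k-\frac12R_ke)$. Hence (13) gives
$$P(\zeta_k)-P(\zeta_l)\ge\Phi_\mu(z_k)-\Phi_\mu(z_k-\tfrac12R_ke)+cR_k^{p+1}/\mu^p\ge ch^{p+1}\Lambda_k.\tag{21}$$

*Counting.* Apply Lemma 5 with (20), (21) and $\bar\Lambda=C\mu^{-p}$. It yields
$$|\mathcal K|\le C\big(r/h+\ln(2/\mu)\big).$$
Summing over the cubes, the number of long iterations satisfying (18) is at most
$$Cr^{-n}\big(r/h+\ln(2/\mu)\big)=C\big(h^{-p\alpha}+h^{-pn/s}\ln(2/\mu)\big).$$
The sum over dyadic $h\ge h_*$ is geometric. Since $pn/s=p\alpha-(1-p/s)$, it is at most
$$Ch_*^{-p\alpha}\big(1+h_*^{1-p/s}\ln(2/\mu)\big).$$
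The last bracket is bounded if $s>p$, and is at most $C\ln(2/\epsilon_j)$ if $s=p$. Finally, $h_*^p=D^{-p}\epsilon_j^\theta$. ∎

### 3.4 Convergence Results of ARTIP

A feasible point $x_*$ satisfies the *error bound condition* if there is $\kappa>0$ such that
$$\operatorname{dist}\big(x,\{g\le0\}\big)\le\kappa\|g(x)^+\|\quad\text{for all $x$ near }x_*.\tag{22}$$
This condition is strictly weaker than LICQ and the Mangasarian–Fromovitz condition. For example, it holds for every consistent system of affine inequalities.

**Theorem 3.** *Suppose that (AS1)–(AS2) hold. Then every inner loop of ARTIP terminates, and the following statements hold.*

**(I)** *Either every limit point $x_*$ of $\{\hat x_j\}$ is infeasible with $A(x_*)g(x_*)^+=0$, or every limit point is a feasible Fritz John point. If a subsequence converges to a feasible point $x_*$ satisfying (22), then $\hat\lambda_j$ is bounded along it. Each limit $\lambda_*$ of these multipliers satisfies*
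$$\nabla f(x_*)+A(x_*)\lambda_*=0,\qquad\lambda_*\ge0,\qquad g(x_*)^T\lambda_*=0.$$

**(II)** *The point $\hat x_j$ is reached after at most $C\epsilon_j^{-\theta\alpha}$ evaluations in total, with an additional factor $\ln(2/\epsilon_j)$ if $n\le s=p$. For every $j$, either the approximate Fritz John conditions*
$$\frac{\|\nabla f(\hat x_j)+\hat A_j\hat\lambda_j\|}{1+\|\hat\lambda_j\|}\le C\epsilon_j^\theta,\qquad\|\hat Y_j\hat\lambda_j\|+\|\hat g_j+\hat y_j\|\le C\epsilon_j,\qquad\|\hat\lambda_j\|\le\frac1{\epsilon_j}\tag{23}$$
*hold, or $\hat v_j>0$ certifies approximate local infeasibility:*
$$\|\hat v_j\|>\epsilon_j,\qquad\|\hat v_j-\hat g_j^+\|\le C\epsilon_j^{1+1/p},\qquad\|\hat A_j\hat v_j\|\le C\epsilon_j\|\hat v_j\|.\tag{24}$$
*If $\theta=2$, then (23) implies $E(\hat x_j,\hat y_j,\hat\lambda_j)\le C\epsilon_j$.*

**(III)** *If all limit points of $\{\hat x_j\}$ are feasible and satisfy (22), then $E(\hat x_j,\hat y_j,\hat\lambda_j)=O(\epsilon_j)$ also for $\theta=1$.*

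*Proof.* The inner loops terminate by Lemma 4.

(I) If $\lim_j\|\hat g_j^+\|>0$, Theorem 1 gives the first alternative. Otherwise all limit points are feasible, and (15) gives $\hat v_j\to0$ and $\hat g_j+\hat y_j\to0$.

Consider a subsequence with $\hat x_j\to x_*$. If $g^{(i)}(x_*)<0$, then $\hat\lambda_j^{(i)}=\mu_j/\hat y_j^{(i)}\to0$. By (14), every limit of $(1,\hat\lambda_j)/(1+\|\hat\lambda_j\|)$ is therefore a nonzero Fritz John multiplier at $x_*$.

Now let (22) hold at $x_*$, and suppose that $\|\hat\lambda_j\|\to\infty$ along a further subsequence. By (8), $\mu_j/\|\hat v_j\|\to0$, and for large $j$
$$\hat v_j^T\hat y_j=m\mu_j^{p+1}/\|\hat v_j\|^{p-1}\le m\mu_j^2.$$
With (15), this gives $\hat v_j^T\hat g_j\ge\frac12\|\hat v_j\|^2$ and $\|\hat g_j^+\|\le2\|\hat v_j\|$ for large $j$. By (22), there is a feasible $x_j'$ with $\|x_j'-\hat x_j\|\le2\kappa\|\hat v_j\|$. Taylor's theorem yields
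$$0\ge\hat v_j^Tg(x_j')\ge\|\hat v_j\|^2\Big(\frac12-2\kappa\frac{\|\hat A_j\hat v_j\|}{\|\hat v_j\|}-C\kappa^2\|\hat v_j\|\Big).$$
By (16), the bracket tends to $\frac12$, which is a contradiction. So the multipliers are bounded, and passing to the limit in (14) gives the KKT conditions.

(II) Each inner loop has exactly one successful iteration that is not long. The $\epsilon_j$ decrease geometrically. Summing the bound of Theorem 2 over the inner loops and using Lemma 2 gives the evaluation bound.

If $\|\hat v_j\|\le\epsilon_j$, then (14), (15) and (17) give (23). Otherwise (15)–(17) give (24). For $\theta=2$, (23) bounds the unscaled gradient by $C\epsilon_j^2(1+1/\epsilon_j)\le C\epsilon_j$.

(III) By (I) and compactness of $\mathcal X$, the whole sequence $\{\hat\lambda_j\}$ is bounded. Then $\|\hat v_j\|=O(\mu_j)$ by (8), and (14)–(15) give the claim. ∎

Since $s$ does not appear in the algorithm, it can be taken arbitrarily large for smooth data.

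**Corollary 1.** *Let $p=2$, let $f$ and $g$ be $C^\infty$, and suppose that (AS2) holds. Fix $\eta>0$.*

1. *With $\theta=1$, ARTIP attains (23) or (24) with $C\epsilon_j\le\epsilon$ in $O(\epsilon^{-1/2-\eta})$ evaluations. Under the hypothesis of (III), the same order suffices for $E\le\epsilon$.*
2. *With $\theta=2$, it attains $E\le\epsilon$, or (24) with $C\epsilon_j\le\epsilon$, in $O(\epsilon^{-1-\eta})$ evaluations without any constraint qualification.*

**Remark 1.** The proof of Theorem 2 also applies to unconstrained ARC with bounded iterates, whenever the accepted steps satisfy the usual estimates $f(x_k)-f(x_{k+1})\ge c\|d_k\|^3$ and $\|\nabla f(x_{k+1})\|\le C\|d_k\|^2$. Take $\Phi_\mu(z)=z$, $z_k=f(x_{k+1})$ and $\Lambda_k=1$. Then (20) and (21) are immediate.

## 4 Worst-Case Examples

We take the single inactive constraint $g\equiv-1$. Then (5)–(7) and the monotonicity of $\psi_\mu$ show that every trial step of ARTIP satisfies
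$$T_k^f(d_k)+\frac{\sigma_{\min}}{p+1}\|d_k\|^{p+1}\le f(x_k),\tag{25}$$
$$\|\nabla T_k^f(d_k)+\tau_kd_k\|\le\tfrac12\tau_k\|d_k\|\quad\text{for some }\tau_k\ge0.\tag{26}$$
For $p=2$, the same holds for ARC, and for ARCBIP started from $y_0=1$, when they use exact Hessians, exact subproblem solutions and $\sigma_k\ge\sigma_{\min}$.

We force the iterates to follow a long, narrow valley. Its centre line is a Peano path with gaps inserted, as in Osgood's curve [24].

**Lemma 6.** *For an integer $J\ge1$, put*
$$r:=3^{-J\max\{1,\,n/(s+1)\}}\ \text{ if }n\ne s+1,\qquad r:=3^{-J}/J\ \text{ if }n=s+1.$$
*There is a simple path $\Pi\subset[0,C/r]^n$ along edges of $\mathbf Z^n$, of length between $c\,3^{Jn}$ and $C\,3^{Jn}$, such that the distance along $\Pi$ between any $\xi,\xi'\in\Pi$ is at most $C(1+\|\xi-\xi'\|)^{s+1}$. The constants depend only on $n$ and $s$.*

The proof is in Appendix A.6.

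**Theorem 4.** *Let $n\ge1$, $s\ge p\ge1$ and $\sigma_{\min}>0$. There are constants $B,c>0$ and a cube $\mathcal X$ such that, for every small $\epsilon>0$, there are a function $f$ and a point $x_0$ with the following properties.*

1. *On $\mathbf R^n$, the partial derivatives of $f$ of orders $0,\dots,s$ are bounded by $B$, and those of order $s$ are $B$-Lipschitz. Also $\{f\le f(x_0)\}\subset\mathcal X$.*
2. *Every sequence with $x_{k+1}\in\{x_k,x_k+d_k\}$ and (25)–(26) satisfies $\|\nabla f(x_k)\|>\epsilon$ for all $k\le c\,\epsilon^{-\alpha}$. If $n=s+1$, this bound on $k$ is divided by $\ln^n(1/\epsilon)$.*

*Proof.* Take $\Pi$ and $r$ from Lemma 6, with $J$ large. All constants below are independent of $J$.

*The valley.* Round each corner of $\Pi$, within distance $1/4$ of the corner, with a copy of one fixed $C^\infty$ planar bend. This gives a smooth embedded arc $\Gamma$ whose length $\ell$ is comparable to $3^{Jn}$. Parametrise it by arclength.

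Up to translation, $\Gamma$ has only finitely many local shapes. Hence there is a fixed $b\in(0,\frac12)$ such that each $\xi$ within distance $2b$ of $\Gamma$ has a unique nearest point $\Gamma(t(\xi))$. Put $\varrho(\xi):=\operatorname{dist}(\xi,\Gamma)^2$. For $b$ small enough, $t$ and $\varrho$ are smooth at all such points with $0<t<\ell$, their derivatives of orders $1,\dots,s+1$ are bounded by $C$, and
$$\tfrac12\le\|\nabla t\|\le2,\qquad\nabla t\perp\nabla\varrho,\qquad\|\nabla\varrho\|=2\sqrt\varrho.$$
Define
$$U:=\{\xi:\varrho(\xi)\le b^2,\ 1\le t(\xi)\le\ell-1\},\qquad u:=-t+(6/b)\varrho.$$
Then $\|\nabla u\|\ge\frac12$ on $U$.

*Extension to $\mathbf R^n$.* Let $u_{\xi'}$ be the Taylor polynomial of degree $s$ of $u$ at $\xi'$. We claim that for $\xi,\xi'\in U$ and multi-indices $|\beta|\le s$,
$$|\partial^\beta u(\xi)-\partial^\beta u_{\xi'}(\xi)|\le C\|\xi-\xi'\|^{s+1-|\beta|}.\tag{27}$$
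For $\|\xi-\xi'\|\le b/2$, this is Taylor's theorem. For larger distances, all terms involving derivatives of positive order obey the bound because those derivatives are bounded. The only remaining term is $u(\xi)-u(\xi')$, for $\beta=0$. By Lemma 6, its modulus is at most $C\|\xi-\xi'\|^{s+1}$.

The function $r^{s+1}u(\cdot/r)$ satisfies (27) on $rU$ with the same constant. Its derivatives of orders $0,\dots,s$ are bounded there, since $r^{s+1}\ell\le C$. By Whitney's extension theorem [25, Chapter VI, Theorem 4], it has an extension $\tilde f$ to $\mathbf R^n$ with the same derivatives up to order $s$ on $rU$. These derivatives of $\tilde f$ are bounded by $C$ on $\mathbf R^n$, and those of order $s$ are $C$-Lipschitz.

Put $f:=c_0\tilde f+\chi$, where $c_0\in(0,1]$ is chosen below. Here $\chi\ge0$ is a fixed smooth function that vanishes near a cube containing all the sets $rU$ and equals a large constant outside a larger cube $\mathcal X$. With $x_0:=r\Gamma(\ell/2)$, property 1 holds. Writing $a:=c_0r^s$, we have
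$$f(x)=ar\,u(x/r),\qquad\|\nabla f(x)\|\ge a/2\qquad\text{on }rU.$$

*The steps are short.* Let $x_k=r\xi$ with $\xi\in U$, and write $d_k=r\delta$. By (25),
$$\|\delta\|^{p+1}\le Car^{-p}\max\{\|\delta\|,\|\delta\|^p\},$$
with $C$ independent of $c_0$. Since $ar^{-p}\le c_0$, a small $c_0$ forces $\|\delta\|<1$. Then
$$\|\delta\|\le Ca^{1/p}/r\le Cc_0^{1/p}.\tag{28}$$
Let $q:=\nabla T_k^f(d_k)/a$. We fix $c_0$ so small that (28) implies
$$\|\delta\|\le b/2,\qquad\|q-\nabla u(\xi)\|\le\tfrac14,\qquad\varrho(\xi+\delta)\le\varrho(\xi)+\nabla\varrho(\xi)^T\delta+\tfrac b2\|\delta\|.$$

*The iterates stay in the valley.* If $\varrho(\xi)\le b^2/4$, then $\varrho(\xi+\delta)\le b^2$.

Otherwise $\|\nabla\varrho(\xi)\|\ge b$. The vector $(6/b)\nabla\varrho(\xi)$ then has norm at least $6$ and lies within distance $3$ of $q$. So the angle between $q$ and $\nabla\varrho(\xi)$ is at most $\pi/6$. Since $q\ne0$, (26) shows that $\tau_kd_k\ne0$ and that the angle between $\delta$ and $-q$ is at most $\pi/6$. Hence $\nabla\varrho(\xi)^T\delta\le-\frac b2\|\delta\|$, and $\varrho(\xi+\delta)\le\varrho(\xi)$.

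The iterates can therefore leave $rU$ only through its ends. Each iteration changes $t$ by at most $2\|\delta\|$. By (28), they remain in $rU$ for at least $c\,\ell r\,a^{-1/p}$ iterations.

*Choice of $J$.* Take the largest $J$ with $a>2\epsilon$. Then $a$ and $r^s$ are comparable to $\epsilon$. If $n\ne s+1$,
$$\ell r\ge c\,r^{1-\min\{n,\,s+1\}}\ge c\,\epsilon^{-\min\{1,\,(n-1)/s\}}.$$
If $n=s+1$, then $\ell r\ge c\,r^{-s}J^{-n}$ and $J\le C\ln(1/\epsilon)$. This proves property 2. ∎

On these examples ARTIP never increases $f$, so (AS1)–(AS2) hold with constants independent of $\epsilon$. Since $g\equiv-1$, (15) and (8) give $\|\hat\lambda_j\|\le C$, and (14) gives $\|\nabla f(\hat x_j)\|\le C\epsilon_j$. For $\theta=1$, the order $\epsilon^{-\alpha}$ in Theorem 3 is therefore exact. Only logarithmic gaps remain, in the borderline cases $n=s+1$ and $n\le s=p$.

## 5 Conclusion

With bounded iterates, ARTIP solves every barrier problem without a constraint qualification, and its feasible limit points are KKT points under an error bound. Its exact worst-case exponent is $1/p+\min\{1,(n-1)/s\}$. For cubic regularisation, the classical exponent $3/2$ is thus attained only when $s\le n-1$, and the exponent tends to $1/2$ as the smoothness increases.

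We have not estimated how the constants grow with $n$ and $m$, and we report no numerical experiments. It also remains open whether the exponent $2\alpha$ for the unscaled error without a constraint qualification can be reduced.

## Appendix A Proofs of Lemmas

### A.1 Proof of Lemma 1

The objective in (4) is strictly convex in $y$. It tends to $+\infty$ at the boundary of the orthant and at infinity. So it has a unique minimiser, characterised by $\mu Y^{-1}e=\mu^{-p}\|v\|^{p-1}v$. This gives the first two relations in (8) and
$$y^{(i)}v^{(i)}\|v\|^{p-1}=\mu^{p+1}.$$
If $\|v\|\ge\mu$, then $y^{(i)}v^{(i)}\le\mu^2$. If $\|v\|<\mu$, then $v^{(i)}<\mu$. In both cases
$$v^{(i)}-(w^{(i)})^+=\min\{y^{(i)},v^{(i)}\}\in(0,\mu],$$
which completes (8).

The function $\psi_\mu$ is finite, and it is convex as a partial minimum of a jointly convex function. Fixing $y=y(w)$ in (4) gives a differentiable majorant that touches $\psi_\mu$ at $w$ with gradient $\lambda(w)$. So $\psi_\mu$ is differentiable with this gradient. A differentiable convex function is $C^1$.

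By (8), $y^{(i)}\le|w^{(i)}|+1$. Together with $-\mu\ln y^{(i)}\ge-y^{(i)}$, this gives the lower bound on $\psi_\mu$. For bounded $w$ we also have $y^{(i)}=\mu/\lambda^{(i)}\ge c\mu^{p+1}$. Hence $\mu|\ln y^{(i)}|\le C$, which proves (9). ∎

### A.2 Proof of Lemma 2

By Lemma 1, $\phi_\mu\le C\mu^{-p}$ on $\mathcal X$, and
$$\Phi_\mu(z_k)\ge\Phi_\mu(T_k(d_k))\ge-C(1+\|d_k\|^p).$$
So (6) implies $R_k^{p+1}\le C(1+\|d_k\|^p)$. Since $\sigma_k\ge\sigma_{\min}$, it follows that $\|d_k\|\le D$ and $R_k\le C$. Hence $\|z_k\|\le C$, and (8) gives $\Lambda_k\le C\mu^{-p}$.

All trial points lie in a fixed bounded set. By Taylor's theorem, there is a constant $L$ with
$$\|G(x_k+d_k)-T_k(d_k)\|\le L\|d_k\|^{p+1},\qquad\|\nabla G(x_k+d_k)-\nabla T_k(d_k)\|\le L\|d_k\|^p.\tag{29}$$
If $\sigma_k\ge2(p+1)L$, then $G(x_k+d_k)\le z_k-\frac12R_ke$ componentwise. As $\Phi_\mu$ is increasing, $k$ is then successful. Therefore
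$$\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,4(p+1)L\}.$$
Each unsuccessful iteration doubles $\sigma_k$, and each successful one at most halves it. The excess of unsuccessful iterations is thus at most $\log_2(\sigma_{\max}/\sigma_0)$. ∎

### A.3 Proof of Lemma 3

Inequality (11) follows from (29) and $\sigma_k\le\sigma_{\max}$. By (5) and (7),
$$\|\nabla T_k^f(d_k)+\nabla T_k^g(d_k)\lambda_k\|\le\tfrac32\sigma_{\max}\Lambda_k\|d_k\|^p.$$
Together with (29), this gives (12).

For (13), put $w':=w_k-\frac12R_ke$, $v':=v(w')$ and $\lambda':=\lambda(w')$. Convexity gives
$$\Phi_\mu(z_k)-\Phi_\mu(z_k-\tfrac12R_ke)\ge\tfrac12R_k(1+e^T\lambda')\ge\tfrac12R_k(1+\|\lambda'\|).$$
So the left side of (13) is at least $\frac12R_k\big(1+\|\lambda'\|+(R_k/\mu)^p\big)$.

By (8), $\|v_k\|\le\|v'\|+\sqrt m\,(R_k+\mu)$. Dividing by $\mu$, raising to the power $p$ and using (8) again, we get
$$\Lambda_k\le C\big(1+\|\lambda'\|+(R_k/\mu)^p\big).$$
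This proves (13). ∎

### A.4 Proof of Lemma 4

Write $\mu=\mu_j$ and $V_k:=M_k(d_k)$. For long iterations $k<l$ of this inner loop, (10) and (13) give
$$V_l\le\Phi_\mu(z_k-\tfrac12R_ke)\le V_k-c\Lambda_kR_k\le V_k-c\Lambda_k\mu^\theta.\tag{30}$$
By (8), (9) and the definition of $\Lambda_k$, there is a constant $C_0$ with
$$-C_0\le V_k\le C_0+2\mu\Lambda_k^{(p+1)/p}.$$
Since $\Lambda_k\ge1$, at most $C\mu^{-\theta}$ long iterations have $V_k\le C_0$.

For the other long iterations, put $W_k:=\big((V_k-C_0)/(2\mu)\big)^{1/(p+1)}$. Then $W_k^p\le\Lambda_k$, so $0<W_k\le C/\mu$ by Lemma 2. For two such iterations $k<l$, (30) yields
$$(p+1)W_k^p(W_k-W_l)\ge W_k^{p+1}-W_l^{p+1}\ge c\mu^{\theta-1}W_k^p.$$
Thus $W_k-W_l\ge c\mu^{\theta-1}$, and there are again at most $C\mu^{-\theta}$ of them.

By Lemma 2, unsuccessful iterations cannot continue forever. Hence a successful iteration that is not long must occur, and it ends the loop. ∎

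### A.5 Proof of Lemma 5

The real exponential field is o-minimal [26]. We use two standard consequences [27].

- *Definable choice.* A definable family of nonempty sets has a definable selection.
- *Uniform monotonicity.* For a definable family of maps of one real variable, there is an integer $K_1$ such that the domain of each map splits into at most $K_1$ points and open intervals, with all components $C^1$ and monotone on each interval.

For $t\in P([-1,1]^N)$, let
$$\omega(t):=\min\{\|\nabla P(\zeta)\|:\zeta\in[-1,1]^N,\ P(\zeta)=t\}.$$
Choose a minimiser $\gamma(t)$ definably in $t$ and in the parameters of the family. Apply uniform monotonicity to $(\gamma,\omega)$, and let $I$ be one of the resulting open intervals.

Differentiating $P(\gamma(t))=t$ gives $1\le\omega(t)\|\gamma'(t)\|$ on $I$. Each component of $\gamma$ is monotone with values in $[-1,1]$, so
$$\int_I\frac{dt}{\omega(t)}\le\int_I\|\gamma'(t)\|\,dt\le2N.$$

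Put $\Lambda^*(t):=\max\{1,\omega(t)/a\}$ and $t_k:=P(\zeta_k)$. Then $\Lambda^*(t_k)\le\Lambda_k\le\bar\Lambda$. For each integer $0\le i\le\log_2\bar\Lambda$, the set
$$I_i:=\{t\in I:2^i\le\Lambda^*(t)<2^{i+1}\}$$
is an interval, by monotonicity. The values $t_k$ in $I_i$ are at least $2^ib$ apart. Their number is therefore at most
$$1+\frac{|I_i|}{2^ib}\le1+\frac2b\int_{I_i}\frac{dt}{\Lambda^*(t)}\le1+\frac{2a}b\int_{I_i}\frac{dt}{\omega(t)}.$$
Summing over $i$, the interval $I$ contains at most $1+\log_2\bar\Lambda+4Na/b$ of the $t_k$. The $t_k$ are distinct, so each one-point piece contains at most one. Summing over the at most $K_1$ pieces proves the lemma. ∎

### A.6 Proof of Lemma 6

*Construction.* Peano's ordering lists $\{0,\dots,3^J-1\}^n$ so that consecutive points are neighbours and the points of each triadic subcube appear consecutively. It is built recursively. List the subcube indices $\iota\in\{0,1,2\}^n$ in serpentine order. In subcube $\iota$, use the ordering of the previous level, reflected in each coordinate $i$ for which $\sum_{l\ne i}\iota^{(l)}$ is odd.

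Put $\gamma_j:=\lceil3^{jn/(s+1)}\rceil$. Stretch each axis so that the distance between the integers $q-1$ and $q$ becomes $\gamma_j$, where $3^{j-1}$ is the largest power of $3$ dividing $q$. Joining consecutive points by segments gives a simple lattice path $\Pi$. It lies in a cube of side
$$2\sum_{j=1}^J3^{J-j}\gamma_j\le C/r.$$

A *$j$-block* is the convex hull of a stretched triadic subcube with $3^j$ points per side. The part of $\Pi$ in a $j$-block is a subarc of length $L_j$, where
$$L_0=0,\qquad L_j=3^nL_{j-1}+(3^n-1)\gamma_j.$$
Since $s\ge1$, the series $\sum_j\gamma_j3^{-jn}$ converges. Thus $3^{jn}-1\le L_j\le C3^{jn}$, which gives the length of $\Pi$.

*Distances.* Let $\xi,\xi'\in\Pi$ and $\Delta:=\|\xi-\xi'\|_\infty$. We claim that if $0\le j<J$ and $\Delta<\gamma_{j+1}$, then their distance along $\Pi$ is at most $L_j+2\Delta$.

On each axis, the $j$-blocks project onto closed intervals separated by open gaps of length at least $\gamma_{j+1}$. A point of $\Pi$ has at most one coordinate in a gap. For each $i$, the segment between $\xi^{(i)}$ and $\xi'^{(i)}$ meets at most one of the closed intervals. There are two cases.

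- For some $i$, it meets none. Then $\xi$ and $\xi'$ lie on segments of $\Pi$ that join the same two $j$-blocks. Each block is visited only once, so these segments coincide. The distance along $\Pi$ is $\Delta$.
- For every $i$, it meets exactly one. The product of these intervals is a $j$-block. Each of $\xi,\xi'$ lies in this block, or on a segment of $\Pi$ ending in it, within distance $\Delta$ of that end. The distance along $\Pi$ is at most $L_j+2\Delta$.

This proves the claim. Take the smallest $j<J$ with $\Delta<\gamma_{j+1}$. If there is none, take $j=J$, for which the bound $L_J$ is trivial. Either $j=0$ and $L_j=0$, or $\gamma_j\le\Delta$ and
$$L_j\le C3^{jn}\le C\gamma_j^{s+1}\le C\Delta^{s+1}.$$
In both cases the distance along $\Pi$ is at most $C(1+\Delta)^{s+1}$. ∎
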